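# IDENTIFICATION AND OPTIMAL RATES FOR ALMOST EVERY SLOPE IN FUNCTIONAL SINGLE INDEX MODELS WITH DEPENDENT OR DISCRETE SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The slope of a functional single index model is known to be estimable at the rate of the functional linear model under Gaussianity, a linearity condition, or density and information conditions on the index. We show that, for almost every slope, conditions of the last kind follow from the infinite dimensionality of the predictor. We assume that the eigenvalues decay polynomially, that the linear functionals of the predictor have equivalent moments, and that its small ball probabilities decay faster than any power. The principal component scores may be discrete, or may be functions of one another. Then almost every index has a smooth density. If no nonconstant linear functional has an atom, almost every slope is also identified and has information bounded below, simultaneously for all continuously differentiable links whose derivative is nonzero almost everywhere. When this derivative is bounded and Lipschitz and the slope coefficients decay polynomially, a globally defined estimator attains the linear model rates. If atoms are present, the same conclusions hold within the class of monotone links, provided that the set where the index density is positive is an interval. Under normal errors, the estimation rate cannot be improved on any set of slopes of positive uniform measure, even if the link is known.

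**Key words and phrases:** Functional data analysis, identifiability, optimal rate of convergence, prevalence, semiparametric models, small ball probability.

## 1. Introduction

The slope of a functional linear model can be estimated at the optimal rate under conditions that concern only the moments and the spectrum of the predictor (Cai and Hall (2006); Hall and Horowitz (2007)). Single index models add an unknown link, and so gain flexibility without the slow rates of fully nonparametric functional regression (Ferraty and Vieu (2006); Chen, Hall and Müller (2011)). The basic question is whether the unknown link makes the slope harder to estimate.

Huang and Wang (2022) showed that their estimating equations have a root that attains the rates of the linear model. They assume that the index has a regular density, that the regressions of the scores on the index are uniformly Lipschitz, and that an information matrix of growing dimension has eigenvalues bounded below. These are their conditions (A5), (A6)(ii) and (A8), and they note that the last one holds for elliptically contoured predictors. Other optimal rate results require a Gaussian predictor (Balasubramanian, Müller and Sriperumbudur (2022)) or the linearity condition of inverse regression (Chen et al. (2023)).

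Such conditions address real obstructions. With finitely many discrete covariates the slope is generally not identified, which is why Ichimura (1993) requires a continuous one. Moreover, functional principal component (FPC) scores are merely uncorrelated. If some linear functional of the predictor is a nonlinear function of the index, the link can absorb a change of the slope in that direction.

In this paper we show that these obstructions are exceptional when the predictor is infinite dimensional. We assume polynomially decaying eigenvalues, equivalence of the moments of linear functionals, and small ball probabilities that decay faster than any power. The last property is the usual source of the curse of dimensionality, but here it is what makes the model regular.

Under these assumptions almost every index has a smooth density. If no nonconstant linear functional has an atom, then almost every slope satisfies the information bound and is globally identified, for all continuously differentiable links with almost everywhere nonzero derivative. If that derivative is also bounded and Lipschitz, and the slope coefficients decay polynomially, we obtain the rates of the linear model. This covers, for example, a predictor whose scores are all functions of the first one. Discrete scores are covered for monotone links, provided that the index density is positive on an interval and zero elsewhere. All these results concern almost every slope, with constants that depend on the slope, and exceptional slopes do exist.

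The main difficulty is that a harmful functional may depend on the slope and ranges over an infinite dimensional space, so it cannot be excluded one direction at a time. We first bound the projection of an oscillating function of the index onto all linear functionals at once. This leaves a finite dimensional space of harmful functionals. Moving the slope along a line then forces them to be piecewise polynomials of the index. Finally, if such polynomials existed for a set of slopes of positive measure, they could be composed indefinitely, contradicting finite dimensionality.

Averaging Fourier transforms over projections is a classical idea (Kaufman (1968); Peres and Schlag (2000); see Hunt and Kaloshin (1999) for projections from infinite dimensions). We combine it with the duality used for Λ(q) sets (Rudin (1960)) and with the differentiation argument for ridge functions of Diaconis and Shahshahani (1984). The closest statistical precedent is Hall and Li (1993), who showed that the linearity condition holds approximately for most directions as the dimension grows. Our statements are exact and concern one fixed distribution, whose regressions may be far from linear.

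Section 2 describes the estimator, Section 3 states the results, and Section 4 gives examples and counterexamples. All proofs are in the Supplementary Material that follows Section 4.

## 2. Methodology

### 2.1. Model and FPCA approximation

We observe $n$ independent copies of $(X,Y)$, where $X$ takes values in $L^2(\mathcal I)$ and has mean $\mu$, and

$$Y=\eta(\langle X-\mu,\beta\rangle)+e,\qquad \mathrm E(e\mid X)=0,\qquad \mathrm E(e^2\mid X)\le C. \tag{2.1}$$

The link $\eta$, the slope $\beta\ne0$ and the law of $X$ are unknown. The covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and a complete orthonormal system of eigenfunctions $\phi_j$. Put

$$\xi_j=\lambda_j^{-1/2}\langle X-\mu,\phi_j\rangle,\qquad b_j=\langle\beta,\phi_j\rangle .$$

Only the direction of $\beta$ can be identified. With $\tau^2=\langle\beta,\Sigma\beta\rangle$, define

$$\vartheta=\beta/\tau,\qquad Z=\langle X-\mu,\vartheta\rangle,\qquad g(z)=\eta(\tau z),$$

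so that $Y=g(Z)+e$ and $\operatorname{Var}Z=1$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal I)$ and for operator norms, and $|\cdot|$ for the Euclidean norm. The symbols $\mathrm E_X$ and $\|V\|_q=(\mathrm E_X|V|^q)^{1/q}$ refer to integration over a new observation $X$ only.

Split the sample into 218 blocks of equal size, discarding any remainder. The splitting is a device for the proofs, and none of the numerical constants has been optimized. From the first block, compute the sample mean $\hat\mu$, the sample covariance $\hat\Sigma$ and its eigenpairs $(\hat\lambda_j,\hat\phi_j)$. With $\alpha_0$ and $\alpha_1$ as in Section 3, let

$$p=\lceil n^{1/(\alpha_0+2\alpha_1)}\rceil,\qquad \delta_*=(p/n)^{1/2}.$$

Let $x\in\mathbb R^p$ have coordinates $\hat\lambda_j^{-1/2}\langle X-\hat\mu,\hat\phi_j\rangle$, and let $x_i$ be its value at $X_i$. For $u\in\mathbb R^p$, put $\vartheta(u)=\sum_{j\le p}\hat\lambda_j^{-1/2}u_j\hat\phi_j$, so that $x^Tu=\langle X-\hat\mu,\vartheta(u)\rangle$.

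### 2.2. The initial estimator

Let $\mathcal G_M$ consist of the functions $h$ on $\mathbb R$ for which $|h(0)|$, $\sup|h'|$ and the Lipschitz constant of $h'$ are at most $M$. Let $\mathcal G$ be either $\mathcal G_M$ or its subset $\mathcal G_M^\uparrow$ of nondecreasing functions. On the second block, minimize

$$\sum_i\{Y_i-h(x_i^Tu)\}^2 \tag{2.2}$$

over $h\in\mathcal G$ and unit vectors $u$ that satisfy $\|\vartheta(u)\|\le M$ and vanish beyond coordinate $p_0=\min(p,\lfloor n^{1/10}\rfloor)$. This problem is not convex, and we make no claim about its computational cost.

### 2.3. The correction for the expansion coefficients

Given $(h,u)$, a width $\ell$ and a fresh block, put $\tilde Z_i=x_i^Tu$. Let $\hat v$ be obtained by minimizing

$$\sum_i\{Y_i-h(\tilde Z_i)-a(\tilde Z_i)-h'(\tilde Z_i)x_i^Tv\}^2 \tag{2.3}$$

over $v\perp u$ and over functions $a$ that are constant on each cell $[j\ell,(j+1)\ell)$, $j\in\mathbb Z$. This is linear least squares after centering within cells. It is a Gauss–Newton step with the link partialled out as in Robinson (1988), and it involves no density estimate. Indeed, $x^Tu$ need not have a density.

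### 2.4. Algorithm

Put $\delta_k=\max(\delta_*,n^{-1/20-k/480})$.

**Step 1.** Compute $(h,u)$ from (2.2).

**Step 2.** For $k=0,\ldots,215$, solve (2.3) on a new block with $\ell=n^{1/480}\delta_k$, and replace $u$ by $(u+\hat v)/|u+\hat v|$. The function $h$ is not updated.

**Step 3.** Return $\hat\beta=\vartheta(u)/\|\vartheta(u)\|$ and the fitted index $\hat Z=x^Tu$.

If an operation is undefined, which happens with probability tending to zero in Theorem 3, the output is arbitrary.

## 3. Theoretical Properties

Let $\mathcal L$ be the closed span of $\xi_0=1,\xi_1,\xi_2,\ldots$ in $L^2(\mathrm P)$. We call its elements linear functionals. Let $X'$ be an independent copy of $X$. The letters $c$ and $C$ denote positive constants whose values may change. We assume the following about the predictor.

**(C1)** For every $q\ge2$, there is a $C_q$ such that $\|V\|_q\le C_q\|V\|_2$ for all $V\in\mathcal L$.

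**(C2)** $cj^{-\alpha_0}\le\lambda_j\le Cj^{-\alpha_0}$ for some $\alpha_0>1$.

**(C3)** For every $m$, $\mathrm P(\|X-X'\|\le\epsilon)=O(\epsilon^m)$ as $\epsilon\to0$.

Condition (C1) extends condition (A1)(i) of Huang and Wang (2022) from the scores to their linear combinations. The two are equivalent for independent scores, and in that case (C3) is automatic; see Example 1. No spacing of the eigenvalues is required. For the link and the slope we use two further conditions.

**(C4)** $\eta$ is continuously differentiable, and $\eta'\ne0$ Lebesgue almost everywhere.

**(C5)** $\sum_{j\ge k}b_j^2\le Ck^{1-2\alpha_1}$ for all $k$ and some $\alpha_1>1/2$.

We now specify the meaning of "almost every." A probability measure $\pi$ on $L^2(\mathcal I)$ is *admissible* if it makes the $b_j$ independent, with densities $\pi_j$ such that, for some $a_0\ge0$,

$$\int|\pi_j(b+t)-\pi_j(b)|\,db\le Cj^{a_0}|t|\qquad\text{for all } j \text{ and } t.$$

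The main example is the uniform measure $\pi_0$ on the class $\{|b_j|\le j^{-\alpha_1}\text{ for all }j\}$ of Hall and Horowitz (2007). Independent normal coefficients with polynomially decaying variances are also admissible, and so are all translates of admissible measures. Thus a property that holds almost everywhere for every admissible measure is prevalent in the sense of Hunt, Sauer and Yorke (1992).

Finally, we use one of two alternative conditions. The first concerns only the predictor. The second concerns only the distribution of the index.

**(H1)** No nonconstant $V\in\mathcal L$ has an atom.

**(H2)** The set $\{f>0\}$ is an interval, where $f$ is the continuous density of $Z$.

Write $\mathcal L_Z=\{V\in\mathcal L:\mathrm EV=\mathrm E(VZ)=0\}$.

**Theorem 1.** *Suppose that (C1)–(C3) hold and that $\pi$ is admissible. For $\pi$-almost every $\beta$, the following statements are true.*

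*(i) $Z$ has a density $f$. For every $V\in\mathcal L$, the function $f(z)\mathrm E(V\mid Z=z)$ has an infinitely differentiable version $f_V$, with $\sup_z|f_V^{(k)}(z)|\le C_k\|V\|_2$ for all $k\ge0$.*

*(ii) The operator $V\mapsto\mathrm E(V\mid Z)$ is compact on $\mathcal L$.*

*(iii) If (H1) or (H2) holds, there is a $c>0$ such that*

$$\mathrm E\operatorname{Var}(V\mid Z)\ge c\,\mathrm EV^2,\qquad V\in\mathcal L_Z. \tag{3.1}$$

*Moreover, for every link satisfying (C4), there is a $c_g>0$ such that*

$$\mathrm E\{g'(Z)^2\operatorname{Var}(V\mid Z)\}\ge c_g\,\mathrm EV^2,\qquad V\in\mathcal L_Z. \tag{3.2}$$

Part (i) shows that $f$ is smooth, and that the regressions $\mathrm E(\xi_j\mid Z=z)$ are Lipschitz, uniformly in $j$, on compact subsets of $\{f>0\}$. Inequality (3.2) is a coordinate-free form of condition (A8) of Huang and Wang (2022). We call a slope *regular* if it satisfies (i) and (3.1).

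Inequality (3.2) is a local property. For a global one, say that $\beta$ is *identified* in a class of links if

$$h(\langle X-\mu,v\rangle)=g(Z)\quad\text{almost surely},$$

with $h$ in the class and $v\in L^2(\mathcal I)$, implies that $v$ is a multiple of $\beta$.

**Theorem 2.** *Suppose that (C1)–(C3) hold and that $\pi$ is admissible. For $\pi$-almost every $\beta$, the following statements hold for every link satisfying (C4).*

*(i) Under (H1), $\beta$ is identified in the class of all continuously differentiable links.*

*(ii) Under (H2), $\beta$ is identified in the class of monotone links.*

The exceptional sets in Theorems 1 and 2 do not depend on the link. Our next result shows that regularity and identification suffice for the rates of the linear model.

**Theorem 3.** *Suppose that (C1), (C2), (C4) and (C5) hold, that $g\in\mathcal G$, and that $\|\vartheta\|<M$. If $\beta$ is regular and identified in $\mathcal G$, then*

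$$\min_\pm\big\|\hat\beta\pm\beta/\|\beta\|\big\|^2=O_p\big(n^{-(2\alpha_1-1)/(\alpha_0+2\alpha_1)}\big), \tag{3.3}$$

$$\min_\pm\mathrm E_X(\hat Z\pm Z)^2=O_p\big(n^{-(\alpha_0+2\alpha_1-1)/(\alpha_0+2\alpha_1)}\big). \tag{3.4}$$

These are the rates in Theorem 1 of Huang and Wang (2022), with the index in (3.4) standardized by its variance. Here they hold for a globally defined estimator, and $\alpha_1>1/2$ replaces $\alpha_1>\alpha_0/2+1$. Combining the three theorems gives our main conclusion.

**Corollary 1.** *Suppose that (C1)–(C4) hold, that $\eta'$ is bounded and Lipschitz, and that $\alpha_1>1/2$. For $\pi_0$-almost every $\beta$ and every $M$ that is large enough for the given $(\eta,\beta)$, the rates (3.3) and (3.4) hold in each of the following cases:*

*(a) (H1) holds and $\mathcal G=\mathcal G_M$;*

*(b) (H2) holds, $\eta$ is nondecreasing, and $\mathcal G=\mathcal G_M^\uparrow$.*

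A minimax lower bound could be caused by a null set of slopes, so it would not show that Corollary 1 is sharp. The following bound does so for (3.3).

**Theorem 4.** *Suppose that (C2) holds, that $\alpha_1>1/2$, that $\eta$ is Lipschitz, and that $e$ is standard normal and independent of $X$. For any sequence of estimators, which may use $\eta$ and the law of $X$, the set of $\beta$ at which (3.3) holds with $o_p$ in place of $O_p$ has $\pi_0$-measure zero.*

## 4. Examples

In all the examples, $X=\sum_j\lambda_j^{1/2}\xi_j\phi_j$ with eigenvalues satisfying (C2). Given (C1) and (C2), a sufficient condition for (C3) is

$$\mathrm P\Big(\sum_{j\le k}\xi_j^2\le k/2\Big)=O(k^{-m})\quad\text{for every }m. \tag{4.1}$$

To see this, let $\xi$ and $\xi'$ contain the first $k$ scores of $X$ and $X'$. If $\|X-X'\|\le\lambda_k^{1/2}$, then $|\xi-\xi'|\le1$. If also $|\xi'|^2>k/2$, then $\xi^T\xi'/|\xi'|\ge(k/2)^{1/2}-1$. Given $X'$, this event has probability $O(k^{-m})$ by (C1).

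**Example 1 (independent scores).** Let the $\xi_j$ be independent, with $\sup_j\|\xi_j\|_q<\infty$ for all $q$. Rosenthal's inequality gives (C1) and (4.1). If the scores have no atoms, then (H1) holds as well, even if their laws are singular.

**Example 2 (completely dependent scores).** Let $\xi_j=\sqrt2\cos(2^jT)$, with $T$ uniform on a period of the cosine. Every score is a function of $\xi_1$, and no two scores have a joint density. Lacunary series have equivalent moments, and they cannot be constant on a set of positive measure unless they are constant (Zygmund (1959), Chapter V). This gives (C1) and (H1). Applying the moment bound to $\sum_{j\le k}(\xi_j^2-1)=\sum_{j\le k}\cos(2^{j+1}T)$ gives (4.1). Hence Corollary 1(a) applies.

**Example 3 (discrete scores).** Let $\xi_j+1$ be independent Poisson variables with mean one. Split $Z$ into the sums over even and over odd $j$. For $\pi_0$-almost every slope, the even sum has a bounded continuous density, by Theorem 1 applied to the even scores. The odd sum has arbitrarily small coefficients of both signs, so its support is $\mathbb R$. Thus $f>0$ everywhere, and Corollary 1(b) applies although every score is integer valued.

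The remaining examples show the limits of the results.

**Example 4 (exceptional slopes exist).** Let $\xi_1$ be uniform, let $\xi_2$ be the standardized version of $\xi_1^2$, and let the other scores be independent normal variables. Then (C1)–(C3) and (H1) hold. Take $\beta=\phi_1$ and a link that is quadratic on the range of the index. The regression function is then also linear in $X$, with a slope that involves $\phi_2$. Hence $\beta$ is not identified.

**Example 5 ((H1) and (H2) cannot both be dropped).** Let the scores be independent random signs. The set where $\lambda_1^{1/2}|b_1|>\sum_{j>1}\lambda_j^{1/2}|b_j|$ has positive $\pi_0$-measure. On this set, the index lies in one of two disjoint compact intervals, according to the value of $\xi_1$. Increasing $|b_1|$ only moves the intervals apart, and a smooth increasing link can absorb this change. Both (3.1) and identification fail.

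**Example 6 (moment bounds on the scores alone do not suffice).** Let the even scores be independent signs, and let the odd scores list all products of two or more distinct even scores. The scores are orthonormal and bounded, and (C3) holds. However, $\mathcal L$ contains every square integrable function of $X$. Theorem 1(ii) and (3.1) therefore fail whenever $Z$ takes infinitely many values.

## Supplementary Material

Conditions (C1)–(C3) are assumed in Sections S1 and S2. There we use the unstandardized index $U=\langle X-\mu,\beta\rangle$, and $\mathbb E$ denotes expectation over random slopes.

### S1. Smoothness of almost every index

Let $\Pi$ be the orthogonal projection onto the complexification of $\mathcal L$. By (C1) and Hölder's inequality,

$$\|\Pi F\|_2\le C\|F\|_{4/3},\qquad \|V1_B\|_2\le C\,\mathrm P(B)^{1/4}\|V\|_2\quad(V\in\mathcal L). \tag{S.1}$$

Fix $a\ge a_0+2$. Let $\Gamma=\sum_jj^{-a}\gamma_j\phi_j$, with independent standard normal $\gamma_j$. The law of $\Gamma$ is itself admissible. Translating $\pi$ by $w$ changes it in total variation by at most $C\sum_jj^{a_0}|\langle w,\phi_j\rangle|$. Hence, if $\beta\sim\pi$ and $w$ is independent of $\beta$,

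$$\|\mathrm{law}(\beta+tw)-\pi\|_{TV}=O(|t|) \tag{S.2}$$

both for $w=\Gamma$ and for the variable $w=\Gamma^*$ in the next lemma.

**Lemma 1.** *Let $\Gamma^*=\sum_{k\le m}\zeta_k\Gamma_k$, where the $\Gamma_k$ are independent copies of $\Gamma$ and $\zeta\sim N(0,I_m)$ is independent of them. For all $t\ne0$ and all complex functions $G$ of $X$ with $|G|\le1$,*

$$\mathbb E\,\big\|\Pi\big(Ge^{it\langle X-\mu,\Gamma^*\rangle}\big)\big\|_2^2\le C|t|^{-m/2},$$

*where $C$ does not depend on $t$ or $G$.*

*Proof.* Put $R^2=\sum_jj^{-2a}\langle X-X',\phi_j\rangle^2$. We first show that $\mathrm ER^{-m}<\infty$. Let $R_k$ be the norm of the part of $X-X'$ beyond coordinate $k$, so that $\|X-X'\|\le k^aR+R_k$. By (C1), (C2) and Minkowski's inequality, $(\mathrm ER_k^q)^{1/q}\le C_qk^{(1-\alpha_0)/2}$ for every $q\ge2$. Therefore $\mathrm P(R_k>k^{(1-\alpha_0)/4})$ decays faster than any power of $k$. Take $k=\lfloor\epsilon^{-1/(2a)}\rfloor$. Then (C3) shows that $\mathrm P(R\le\epsilon)$ decays faster than any power of $\epsilon$, as required.

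Now fix the $\Gamma_k$. Put $\mathbf W=(\langle X-\mu,\Gamma_k\rangle)_{k\le m}$ and $K(y)=e^{-|y|^2}$ for $y\in\mathbb R^m$, and let primes denote evaluation at $X'$. We have

$$e^{-|y_1-y_2|^2/2}=c_m\int K(y_1-y)K(y_2-y)\,dy.$$

Thus, for every $j\ge0$,

$$\mathbb E_\zeta\big|\mathrm E(\xi_jGe^{it\zeta^T\mathbf W})\big|^2=\mathrm E\big(\xi_jG\,\xi_j'\bar G'e^{-t^2|\mathbf W-\mathbf W'|^2/2}\big)=c_m\int\big|\mathrm E\{\xi_jGK(t\mathbf W-y)\}\big|^2dy.$$

Let $H(y)=\mathrm EK(t\mathbf W-y)$. Summing over $j$, and using (S.1) and $K^{4/3}\le K$, we obtain

$$\mathbb E_\zeta\|\Pi(Ge^{it\zeta^T\mathbf W})\|_2^2=c_m\int\|\Pi\{GK(t\mathbf W-y)\}\|_2^2\,dy\le C\int H^{3/2}\le C\Big(\int H\int H^2\Big)^{1/2}.$$

Here $\int H$ is a constant, and $c_m\int H^2=\mathrm Ee^{-t^2|\mathbf W-\mathbf W'|^2/2}$. The mean of the latter over the $\Gamma_k$ is $\mathrm E(1+t^2R^2)^{-m/2}\le C|t|^{-m}$. Jensen's inequality completes the proof. ∎

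Let $\mathscr A$ be the countable algebra generated by the events that $X$ lies in an open ball with a rational radius and a center in a fixed countable dense set. Call a vector $\mathbf U$ of $d\in\{1,2\}$ indices *smooth* if

$$\int_{\mathbb R^d}(1+|\omega|)^N\|\Pi(1_Be^{i\omega^T\mathbf U})\|_2\,d\omega<\infty\quad\text{for all }B\in\mathscr A\text{ and }N\ge0. \tag{S.3}$$

**Lemma 2.** *If the $d$ slopes are drawn independently from admissible measures, then $\mathbf U$ is smooth almost surely.*

*Proof.* Choose $a$ large enough for all $d$ measures. Fix $B$ and an integer $N$, and put $m=4(N+3)$. Add to each slope an independent copy of $\epsilon\Gamma^*$.

Given $\omega$, condition on everything except the perturbation that belongs to the coordinate of $\omega$ with the largest modulus. Absorb all the other factors into $G$. Lemma 1 then bounds the mean of the norm in (S.3) by $C_\epsilon\min(1,|\omega|^{-N-3})$.

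The integral is therefore almost surely finite for the perturbed slopes. By (S.2), it is infinite for the original slopes with probability $O(\epsilon)$. Let $\epsilon\to0$, and take the union over $B$ and $N$. ∎

Suppose that $\mathbf U$ is smooth, $V\in\mathcal L$ and $B\in\mathscr A$. Then

$$|\mathrm E(V1_Be^{i\omega^T\mathbf U})|\le\|V\|_2\|\Pi(1_Be^{i\omega^T\mathbf U})\|_2.$$

By Fourier inversion, the signed measure $\mathrm E(V1_B;\mathbf U\in\cdot)$ has a density $F_{V,B}$, each of whose derivatives is continuous and bounded by a constant times $\|V\|_2$. Define

$$T_BV=1_B\,\mathrm E(V\mid\mathbf U,1_B)=1_B\,(F_{V,B}/F_{1,B})(\mathbf U).$$

Using (S.1), fix $\epsilon_0>0$ such that $\mathrm P(A)>1-\epsilon_0$ implies

$$\|V1_A\|_2\ge\|V\|_2/2,\qquad V\in\mathcal L. \tag{S.4}$$

A *frame* $\mathcal A$ is a finite family of disjoint events in $\mathscr A$, each of positive probability, whose union $A$ has probability greater than $1-\epsilon_0$. There are countably many frames. The *trivial frame* consists of the whole sample space. Let $\mathcal N_{\mathcal A}(\mathbf U)$ be the space of all $V\in\mathcal L$ that agree almost surely, on each member of $\mathcal A$, with some function of $\mathbf U$.

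**Lemma 3.** *If $\mathbf U$ is smooth, then every $T_B$ is compact on $\mathcal L$, and every $\mathcal N_{\mathcal A}(\mathbf U)$ is finite dimensional.*

*Proof.* Split $T_BV$ according to whether $F_{1,B}(\mathbf U)\ge\epsilon$. The part where this holds has squared norm at most $\epsilon^{-1}\int F_{V,B}^2$. Plancherel's theorem gives

$$\sum_{j\ge0}\int F_{\xi_j,B}^2=C\int\|\Pi(1_Be^{i\omega^T\mathbf U})\|_2^2\,d\omega<\infty,$$

so this part defines a Hilbert–Schmidt operator. By (S.1), the other part has operator norm at most $C\,\mathrm P\{B,\ F_{1,B}(\mathbf U)<\epsilon\}^{1/4}$, which tends to zero with $\epsilon$. Hence $T_B$ is compact.

On $\mathcal N_{\mathcal A}(\mathbf U)$, the compact operator $\sum_{B\in\mathcal A}T_B$ equals multiplication by $1_A$. It is bounded below there by (S.4), so this space is finite dimensional. ∎

### S2. Proofs of Theorems 1 and 2

If $U$ is smooth and $V\in\mathcal N_{\mathcal A}(U)$, then $V=\psi_{V,B}(U)$ on each $B\in\mathcal A$. Here $\psi_{V,B}=F_{V,B}/F_{1,B}$ is infinitely differentiable on the open set $\{F_{1,B}>0\}$.

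**Lemma 4.** *For $\pi$-almost every $\beta$, the following holds for every frame $\mathcal A$, every $B\in\mathcal A$ and every $V\in\mathcal N_{\mathcal A}(U)$. The function $\psi_{V,B}$ is a polynomial on each component of $\{F_{1,B}>0\}$.*

*Proof.* Fix $\mathcal A$ and $B$. Let $\mathcal E$ be the set of slopes with a smooth index for which the assertion fails. By Fourier inversion, $F_{V,B}$ and its derivatives are Borel functions of $(\beta,V)$. Hence $\mathcal E$ is the projection of a Borel subset of $L^2(\mathcal I)\times\mathcal L$, and is universally measurable (Kechris (1995), Theorem 21.10).

Draw $\beta\sim\pi$ and $\Gamma$ independently, and put $W=\langle X-\mu,\Gamma\rangle$. By Lemma 2, the pair $(U,W)$ is almost surely smooth. Fix such a pair. Let $F$ be its density on $B$, and let $N=\dim\mathcal N_{\mathcal A}(U,W)$, which is finite by Lemma 3. Cover $\{F>0\}$ by countably many open discs $D$, on each of which $F$ is bounded away from zero.

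Consider any $t$ for which $U_t=U+tW$ is smooth. Let $f_t$ be the continuous density of $U_t$ on $B$, and let $D_t$ be the image of $D$ under $(y,w)\mapsto y+tw$. The function $f_t$ is at least a constant times the length of the corresponding chord of $D$, so $f_t>0$ on $D_t$. The union of the intervals $D_t$ carries all the mass of $f_t$, and is therefore dense in $\{f_t>0\}$.

We claim that, for each $D$, at most $N$ such values of $t$ admit a $V\in\mathcal N_{\mathcal A}(U_t)$ for which $\psi_{V,B}^{(N)}$ is not identically zero on $D_t$. Suppose that $t_0,\ldots,t_N$ are distinct values of this kind, with functionals $V_i$ and functions $\psi_i$. All the $V_i$ belong to $\mathcal N_{\mathcal A}(U,W)$. After relabeling, we thus have $\sum_ic_iV_i=0$ with $c_0\ne0$. Since $F>0$ on $D$, continuity gives

$$\sum_{i=0}^Nc_i\psi_i(y+t_iw)=0,\qquad(y,w)\in D.$$

Apply the operator $\prod_{i=1}^N(\partial_w-t_i\partial_y)$. The result is $c_0\prod_{i=1}^N(t_0-t_i)\,\psi_0^{(N)}=0$ on $D_{t_0}$, a contradiction.

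Outside a countable set of $t$, each $\psi_{V,B}^{(N)}$ therefore vanishes on a dense subset of $\{f_t>0\}$, and hence on all of it. Thus $\beta+t\Gamma\in\mathcal E$ for at most countably many $t$. By Fubini's theorem, this event has probability zero for almost every $t$. Letting $t\to0$ in (S.2) gives $\pi(\mathcal E)=0$. ∎

**Lemma 5.** *Let $\mathcal A=\{B_1,\ldots,B_k\}$ be a frame. Suppose that (H1) holds or that $\mathcal A$ is trivial. For $\pi$-almost every $\beta$, each $V\in\mathcal L$ that agrees with a polynomial in $U$ on every $B_i$ has the form $c_0+c_1U$.*

*Proof.* Fix a bound $N\ge2$ for the degrees. The space $1_A\mathcal L$ is closed by (S.4). Let $Q$ be the projection onto its orthogonal complement. For $F\in\mathcal L$ with mean zero, let $\mathcal D(F)$ be the Gram determinant of

$$Q(1_{B_i}F^l),\qquad1\le i\le k,\quad0\le l\le N,\quad(i,l)\ne(1,0),(1,1).$$

By (C1), $\mathcal D$ is continuous. It is also homogeneous, and it is a polynomial on every finite dimensional affine subspace.

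Suppose that $\mathcal D(U)\ne0$ and that $V=\psi_i(U)$ on $B_i$, with $\deg\psi_i\le N$. Let $c_0+c_1y$ be the affine part of $\psi_1(y)$. Then $Q\{1_A(V-c_0-c_1U)\}=0$ is a linear relation among the displayed vectors, so all its coefficients vanish. Hence $V=c_0+c_1U$ on $A$, and therefore almost surely, by (S.4). It remains to show that $\mathcal D(U)\ne0$ for almost every slope.

We first show that $\mathcal D$ is not identically zero. Suppose that it is. Then, for every nonconstant $F\in\mathcal L$, there are a $V\in\mathcal L$ and polynomials $\psi_i$, not all equal to the same affine function, such that $V=\psi_i(F)$ on $B_i$. If $F$ is not centered, this follows by translating the polynomials.

Every $\psi_i$ has degree at least two. This is immediate for the trivial frame. Under (H1), suppose that $\psi_i(y)=c_0+c_1y$ for some $i$. Then $V-c_0-c_1F$ vanishes on $B_i$, so it has an atom and must be zero. Since $F$ has no atoms, all the polynomials then equal $\psi_i$, a contradiction.

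Now take a smooth index $U_0$, which exists by Lemma 2. Apply the construction to $F=U_0$, then to the resulting $V$, and so on. This produces $V_1,V_2,\ldots\in\mathcal N_{\mathcal A}(U_0)$, which on $B_1$ are polynomials in $U_0$ of strictly increasing degree. Since $U_0$ has a density, they are nonconstant and linearly independent. This contradicts Lemma 3.

By continuity, $\mathcal D(F_0)\ne0$ for some $F_0$ in the span of finitely many scores $\xi_1,\ldots,\xi_s$. For any centered $F_1\in\mathcal L$, homogeneity and continuity give $\mathcal D(tF_0+F_1)\ne0$ for large $t$. Hence, whatever the values of $b_j$ for $j>s$, the quantity $\mathcal D(U)$ is a nonzero polynomial in $(b_1,\ldots,b_s)$. Its zero set is Lebesgue null. Fubini's theorem and a union over $N$ complete the proof. ∎

**Proof of Theorem 1.** Parts (i) and (ii) follow from Lemmas 2 and 3, with $B$ the whole sample space.

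For part (iii), note that every open set $O\subset L^2(\mathcal I)$ is a countable union of the balls that generate $\mathscr A$. This gives the following *refinement property*. If countably many events of the form $B\cap\{X\in O\}$, with $B\in\mathscr A$ and $O$ open, have a union of probability greater than $1-\epsilon_0$, then there is a frame each of whose members is contained in one of them.

Discard the null sets of Lemmas 2, 4 and 5, for all frames to which they apply. Assume (H1), and let $V\in\mathcal N_{\mathcal A}(U)$. By Lemma 4, $V$ is a polynomial in $U$ on each event $B\cap\{U\in I\}$, where $B\in\mathcal A$ and $I$ is a component of $\{F_{1,B}>0\}$. These events cover $A$ up to a null set. The refinement property and Lemma 5 now give

$$\mathcal N_{\mathcal A}(U)=\operatorname{span}(1,U)\quad\text{for every frame }\mathcal A. \tag{S.5}$$

Under (H2), the set $\{f>0\}$ has one component, so Lemmas 4 and 5 give (S.5) for the trivial frame.

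In either case, no nonzero $V\in\mathcal L_Z$ is a function of $Z$. The compact operator $\mathrm E(\cdot\mid Z)$ attains its norm on $\mathcal L_Z$, so this norm is less than one. This proves (3.1).

Finally, let $\beta$ be any regular slope, and let (C4) hold. The open set $\{f>0,\ g'\ne0\}$ contains $Z$ almost surely. Choose a finite union $J$ of compact intervals inside it, with $\mathrm P(Z\notin J)$ small. By (S.1),

$$\mathrm E\{1_{J^c}(Z)\operatorname{Var}(V\mid Z)\}\le C\,\mathrm P(Z\notin J)^{1/2}\|V\|_2^2.$$

Since $|g'|$ is bounded away from zero on $J$, (3.1) gives

$$\mathrm E\{1_J(Z)g'(Z)^2\operatorname{Var}(V\mid Z)\}\ge c\|V\|_2^2,\qquad V\in\mathcal L_Z. \tag{S.6}$$

This implies (3.2). ∎

**Proof of Theorem 2.** Let $V=\langle X-\mu,v\rangle$ satisfy $h(V)=g(Z)$ almost surely. Since $Z$ has a density and (C4) holds, the law of $g(Z)$ is absolutely continuous.

(i) By Sard's theorem, the critical values of $h$ form a Lebesgue null set. Hence $h'(V)\ne0$ almost surely. If $I$ is a component of $\{h'\ne0\}$, then $V=(h|_I)^{-1}(g(Z))$ on the event $\{V\in I\}$. By the refinement property, $V\in\mathcal N_{\mathcal A}(U)$ for some frame. Now (S.5) shows that $V$ is a multiple of $U$. Since $\Sigma$ is injective, $v$ is a multiple of $\beta$.

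(ii) A monotone $h$ takes only countably many values more than once. Hence $V$ is almost surely a function of $g(Z)$, and (S.5) for the trivial frame applies. ∎

### S3. Proof of Theorem 3

At each stage we condition on the earlier blocks. We work on an event, of probability arbitrarily close to one, on which the earlier $O_p$ bounds hold with fixed constants. The number of stages is fixed. Note that $p=o(n^{1/2})$, that $\delta_*^2\asymp p^{1-\alpha_0-2\alpha_1}$, and that every $x^Tv$ belongs to $\mathcal L$. Inequality (S.6) is available, because its proof used only (C1), (C4) and regularity.

Let $\hat Q$ be the projection onto the orthogonal complement of $\hat\phi_1,\ldots,\hat\phi_p$. Let $\theta\in\mathbb R^p$ have coordinates $\hat\lambda_j^{1/2}\langle\vartheta,\hat\phi_j\rangle$.

**Lemma 6.** *With probability tending to one, $\lambda_j/2\le\hat\lambda_j\le2\lambda_j$ for all $j\le p$. Moreover,*

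$$|\mathrm E_Xx|+\|\operatorname{Cov}_X(x)-I_p\|=o_p(1),\qquad\|\hat Q\vartheta\|^2=O_p(p^{1-2\alpha_1}),$$

$$\|Z-x^T\theta\|_2+\big||\theta|-1\big|=O_p(\delta_*).$$

*Proof.* Let $S=\Sigma+\lambda_pI$. By (C1) and (C2), $\mathrm E\|S^{-1/2}(X-\mu)\|^4\le Cp^2$. Second moment calculations, the first in the Hilbert–Schmidt norm, give

$$\|S^{-1/2}(\hat\Sigma-\Sigma)S^{-1/2}\|=O_p(p/\sqrt n),\qquad\|S^{-1/2}(\hat\mu-\mu)\|=O_p(\delta_*), \tag{S.7}$$

and, for every fixed $w$,

$$\mathrm E\|S^{-1/2}(\hat\Sigma-\Sigma)w\|\le C\delta_*\|\Sigma^{1/2}w\|. \tag{S.8}$$

Let $E$ be the event that the first norm in (S.7) is at most $1/4$. On $E$, the min–max principle gives $|\hat\lambda_j-\lambda_j|\le(\lambda_j+\lambda_p)/4$, and $S\preceq(4/3)(\hat\Sigma+\lambda_pI)$. In particular, $\langle w,Sw\rangle\le C\langle w,\hat\Sigma w\rangle$ on the span of $\hat\phi_1,\ldots,\hat\phi_p$. Together with (S.7), this proves the claims about $\hat\lambda_j$ and $x$. We also obtain

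$$\|\hat Q\hat\Sigma\|\le2\lambda_p,\qquad\|\hat QS^{1/2}\|^2\le4\lambda_p\qquad\text{on }E.$$

Let $\vartheta'$ be the part of $\vartheta$ along the $\phi_j$ with $\lambda_j\ge4\lambda_p$. The remaining indices are at least $cp$, so $\|\vartheta-\vartheta'\|^2\le Cp^{1-2\alpha_1}$. The identity $(\lambda_j-\hat Q\hat\Sigma)\hat Q\phi_j=\hat Q(\Sigma-\hat\Sigma)\phi_j$ yields, on $E$,

$$\hat Q\vartheta'=\sum_{k\ge0}(\hat Q\hat\Sigma)^k\hat Q(\Sigma-\hat\Sigma)\Sigma^{-k-1}\vartheta'.$$

By (S.8), the $k$th term has mean norm at most $C2^{-k}\delta_*\|\vartheta\|$ on $E$. Since $\delta_*^2\le Cp^{1-2\alpha_1}$, the bound for $\hat Q\vartheta$ follows.

Consequently, $\|\Sigma^{1/2}\hat Q\vartheta\|$ and $\|\hat\Sigma^{1/2}\hat Q\vartheta\|$ are both $O_p(\delta_*)$. The last claim now follows from

$$Z-x^T\theta=\langle X-\mu,\hat Q\vartheta\rangle+\langle\hat\mu-\mu,(I-\hat Q)\vartheta\rangle,\qquad|\theta|^2=\langle\vartheta,\hat\Sigma\vartheta\rangle-\|\hat\Sigma^{1/2}\hat Q\vartheta\|^2.\qquad∎$$

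**Lemma 7.** *After replacing $(g,\vartheta)$ by $(g(-\cdot),-\vartheta)$ if necessary, the initial estimator satisfies*

$$|u-\theta|=O_p(n^{-1/20}),\qquad\|(h'-g')(Z)\|_4=O_p(n^{-1/240}).$$

*Proof. Prediction error.* In the norm $\sup_z|h(z)|/(1+|z|)^3$, the class $\mathcal G$ has $\epsilon$-entropy at most $C\epsilon^{-3/2}$, because it suffices to cover Lipschitz functions on $|z|\le C\epsilon^{-1/2}$. Let $\bar x$ contain the first $p_0$ coordinates of $x$, and put $F=C(1+|\bar x|)^4(1+|Y|)$. This is an envelope for the functions $h(x^Tu)^2-2Yh(x^Tu)$, and its $L^2$ norm is $O(p_0^2)$. These functions can be covered by $N(\epsilon)$ brackets of width $\epsilon F$, where

$$\log N(\epsilon)\le C\epsilon^{-3/2}+p_0\log(C/\epsilon).$$

By Theorem 2.14.2 of van der Vaart and Wellner (1996), the expected supremum of the empirical process is at most a constant times the $L^2$ norm of $F$ times $\int_0^1\{1+\log N(\epsilon)\}^{1/2}d\epsilon$. The empirical means thus deviate uniformly by $O_p(p_0^{5/2}n^{-1/2})=O_p(n^{-1/4})$.

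Let $u^*$ be $\theta$ truncated at $p_0$ and normalized. If $p_0<p$, the discarded part has squared length at most $\hat\lambda_{p_0}\|\vartheta\|^2=O_p(n^{-1/10})$. Since $\|\vartheta\|<M$, Lemma 6 shows that $(g,u^*)$ is feasible with probability tending to one, and that $\|Z-x^Tu^*\|_2=O_p(n^{-1/20})$.

Put $\tilde Z=x^Tu$. Because $\|\vartheta(u)\|\le M$, its mean and variance are within $O_p(n^{-1/2})$ of zero and one. Comparing $(h,u)$ with $(g,u^*)$ in (2.2) therefore gives

$$\epsilon:=|\mathrm E_X\tilde Z|+|\operatorname{sd}_X(\tilde Z)-1|+\|h(\tilde Z)-g(Z)\|_2=O_p(n^{-1/20}). \tag{S.9}$$

*Stability.* Consider any $h\in\mathcal G$ and any $\tilde Z=c_0+\langle X-\mu,v\rangle$ with $\|v\|\le M$, and define $\epsilon$ as in (S.9). We claim that, if $\epsilon$ is small enough, then for a suitable choice of sign,

$$\|\tilde Z-Z\|_2+\|(h-g)(Z)\|_2\le C\epsilon. \tag{S.10}$$

Otherwise there is a sequence $(h_k,\tilde Z_k,v_k)$ with $\epsilon_k\to0$ for which the left side exceeds $k\epsilon_k$ for both signs. Along a subsequence, $h_k$ and $h_k'$ converge locally uniformly, and $v_k$ converges weakly. Since $\Sigma^{1/2}$ is compact, $\tilde Z_k$ converges in $L^2(\mathrm P)$ to an index of variance one. By identification the limit is $\pm Z$, and we may take it to be $Z$. The limit of $h_k$ then equals $g$ on the open set $\{f>0\}$. Hence $\|(h_k'-g')(Z)\|_4\to0$.

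Let $Z_k$ be the standardized version of $\tilde Z_k$, so that $\|Z_k-\tilde Z_k\|_2\le\epsilon_k$. Put $d_k=\|Z_k-Z\|_2$. Then $Z_k-Z=V_k-d_k^2Z/2$, where $V_k\in\mathcal L_Z$ and $\|V_k\|_2=d_k\{1+o(1)\}$. Taylor's formula and (C1) give, in $L^2(\mathrm P)$,

$$h_k(Z_k)-g(Z)=(h_k-g)(Z)+g'(Z)V_k+o(d_k).$$

The left side is $O(\epsilon_k)$. Subtract conditional expectations given $Z$, and apply (S.6). This gives $d_k=O(\epsilon_k)$, and then $\|(h_k-g)(Z)\|_2=O(\epsilon_k)$, a contradiction. Thus (S.10) holds. With Lemma 6, it proves the bound for $u$.

*The derivative.* Put $\chi=g-h$. The functions $\chi'$, $\chi''$, $f$ and $f'$ are bounded. Integration by parts and (S.10) give

$$\int\chi'^2f^2=-\int\chi\,(\chi''f^2+2\chi'ff')\le C\int|\chi|f\le C\epsilon.$$

There is no boundary term, because $\chi\chi'f^2$ and its derivative are integrable. Next, $\mathrm P\{f(Z)\le y\}\le2ry+r^{-2}$ for every $r>0$, so this probability is at most $3y^{2/3}$. Taking $y=\epsilon^{1/2}$ gives $\mathrm E\chi'(Z)^2\le C\epsilon^{1/3}$. Since $\chi'$ is bounded, $\|\chi'(Z)\|_4\le C\epsilon^{1/12}$. ∎

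**Lemma 8.** *If $|u-\theta|=O_p(\delta_k)$ before correction $k$, then $|u-\theta|=O_p(\delta_{k+1})$ after it.*

*Proof.* Write $\delta=\delta_k$, $\kappa=1/480$, $\ell=n^\kappa\delta$ and $\tilde Z=x^Tu$. Then $\ell\to0$ and $\ell^{-1}=o(n^{1/2})$. By Lemma 6 and (C1), $\|\tilde Z-Z\|_q\le C_q\delta$ for every $q$.

*The design matrix.* Take $J$ from (S.6), and let $J_\ell$ be the union of the cells contained in $J$. Let $v\perp u$. Let $a$ be constant on cells and zero outside $J_\ell$, and write $\|a\|^2=\int a^2$. We compare

$$\Phi=a(\tilde Z)+1_{J_\ell}(\tilde Z)h'(\tilde Z)x^Tv\qquad\text{with}\qquad\Phi_0=a(Z)+1_J(Z)g'(Z)x^Tv.$$

By Lemma 6, the projection of $x^Tv$ onto $\mathcal L_Z$ has norm $\{1+o(1)\}|v|$, uniformly in $v\perp u$. Thus (S.6) gives $\|\Phi_0\|_2\ge c|v|$. Since $f$ is bounded away from zero on $J$, the triangle inequality strengthens this to

$$\|\Phi_0\|_2\ge c(|v|+\|a\|).$$

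The second terms of $\Phi$ and $\Phi_0$ differ by $o(1)|v|$ in $L^2(\mathrm P)$, by Lemma 7, (C1) and Hölder's inequality.

For the first terms, consider the event $|\tilde Z-Z|\le\ell n^{-\kappa/2}$. On it, $a(\tilde Z)\ne a(Z)$ only if $Z$ is within $\ell n^{-\kappa/2}$ of a cell boundary, and then $Z$ and $\tilde Z$ lie in adjacent cells. As $f$ is bounded, this event contributes at most $Cn^{-\kappa/2}\|a\|^2$ to the mean squared difference. The complementary event has probability $O(n^{-q\kappa/2})$ for every $q$, while $\sup a^2\le\|a\|^2/\ell$. Hence $\|a(\tilde Z)-a(Z)\|_2=o(1)\|a\|$, and

$$\|\Phi\|_2\ge c(|v|+\|a\|).$$

In orthonormal coordinates for $(a,v)$, the regressor vector that defines $\Phi$ has squared length at most $\ell^{-1}+C|x|^2$. Its empirical Gram matrix therefore differs from its expectation by $O_p\{(\ell^{-1}+p)/\sqrt n\}=o_p(1)$ in the Hilbert–Schmidt norm. So the last display also holds in the empirical norm, with probability tending to one.

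Let $D_i$ be the projection of $h'(\tilde Z_i)x_i$ onto $u^\perp$, centered within its cell. Let $\hat G=n_0^{-1}\sum_iD_iD_i^T$, where $n_0$ is the block size. Discarding the cells outside $J_\ell$ can only decrease $v^T\hat Gv$. What remains is the minimum over $a$ of the empirical mean of $\Phi^2$. Thus $\hat G\succeq cI$ on $u^\perp$, with probability tending to one.

*The error.* Put $\Delta=\theta-(u^T\theta)u$. Since $2(u^T\theta-1)=|\theta|^2-1-|u-\theta|^2$, we have

$$|\Delta|\le C\delta,\qquad|\theta-u-\Delta|\le C(\delta_*+\delta^2).$$

On each cell, let $a^*$ equal the value of $\chi=g-h$ at the left endpoint. Then

$$Y-h(\tilde Z)=a^*(\tilde Z)+h'(\tilde Z)x^T\Delta+R+e,$$

where

$$\begin{aligned}R={}&\{g(Z)-g(\tilde Z)-g'(\tilde Z)(Z-\tilde Z)\}+g'(\tilde Z)(Z-\tilde Z-x^T\Delta)\\&+\chi'(\tilde Z)x^T\Delta+(\chi-a^*)(\tilde Z).\end{aligned}$$

The last term is at most $\ell|\chi'(\tilde Z)|+C\ell^2$ in absolute value. By Lemma 7 and the Lipschitz property of $\chi'$, we have $\|\chi'(\tilde Z)\|_4\le Cn^{-2\kappa}$. Since $\delta\le n^{-1/20}$ for large $n$,

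$$\|R\|_2\le C\{\delta_*+\delta^2+(\delta+\ell)n^{-2\kappa}+\ell^2\}\le C(\delta_*+\delta n^{-\kappa})\le C\delta_{k+1}.$$

The normal equations on $u^\perp$ give

$$\hat v-\Delta=\hat G^{-1}n_0^{-1}\sum_iD_i(R_i+e_i).$$

The part due to the $R_i$ has length at most $C(n_0^{-1}\sum_iR_i^2)^{1/2}=O_p(\delta_{k+1})$. Given the predictors, the part due to the $e_i$ has second moment at most $C\operatorname{tr}(\hat G^{-1})/n_0\le C\delta_*^2$. Hence $|u+\hat v-\theta|=O_p(\delta_{k+1})$. Normalizing preserves this bound, because $|\theta|=1+O_p(\delta_*)$. ∎

**Proof of Theorem 3.** Since $\delta_{216}=\delta_*$, Lemmas 7 and 8 give $|u-\theta|=O_p(\delta_*)$ for the final $u$, up to the choice of sign. With Lemma 6, this proves (3.4). Furthermore,

$$\|\vartheta(u)-\vartheta\|^2\le\hat\lambda_p^{-1}|u-\theta|^2+\|\hat Q\vartheta\|^2=O_p(p^{1-2\alpha_1}).$$

Normalizing gives (3.3). ∎

Corollary 1 follows because $\pi_0$ is admissible and is concentrated on slopes that satisfy (C5).

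### S4. Proof of Theorem 4

Draw $\beta\sim\pi_0$, and put $k=\lceil C_0n^{1/(\alpha_0+2\alpha_1)}\rceil$. Condition on all the $b_j$ outside the block $k<j\le2k$. For any two values of this block, the Kullback–Leibler divergence between the laws of the sample is at most

$$Cn\sum_{k<j\le2k}\lambda_jj^{-2\alpha_1}\le CC_0^{-\alpha_0-2\alpha_1}k.$$

The same bound therefore holds for the mutual information $I$ between the block and the sample.

The rescaled block $(j^{\alpha_1}b_j)_{k<j\le2k}$ is uniform on $[-1,1]^k$. Suppose that an estimator $\tilde\beta$ satisfies

$$\min_{t\in\mathbb R}\|t\tilde\beta-\beta\|\le c_1k^{1/2-\alpha_1}. \tag{S.11}$$

Then the rescaled block lies within $2^{\alpha_1}c_1\sqrt k$ of a line through the origin that is determined by $\tilde\beta$. For a fixed line, the relevant part of the cube lies in a cylinder of that radius and of length $2\sqrt k$. This cylinder has volume at most $2\sqrt k(Cc_1)^{k-1}$. For a small fixed $c_1$ and large $k$, its prior probability is thus at most $e^{-k}$.

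Fano's inequality states that, if every fixed action succeeds with prior probability at most $e^{-k}$, then every estimator succeeds with probability at most $(I+\log2)/k$; see Chen, Guntuboyina and Zhang (2016). Hence (S.11) has joint probability at most $CC_0^{-\alpha_0-2\alpha_1}+o(1)$.

Let $\mathcal E$ be the set of slopes at which $\tilde\beta$ satisfies (3.3) with $o_p$. At each of these slopes, (S.11) has probability tending to one. Fatou's lemma gives $\pi_0(\mathcal E)\le CC_0^{-\alpha_0-2\alpha_1}$. Letting $C_0\to\infty$ completes the proof. ∎
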